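# Local Monotonicity of Solution Sets and Pure-Strategy Nash Equilibria

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper studies games whose strategy sets are compact sets of real numbers and whose best responses are nonempty with closed graphs, as is the case when payoffs are continuous. A false equilibrium is a non-equilibrium point at which the reaction surfaces meet once their jumps are filled in. I show that a pure-strategy Nash equilibrium exists if the normals to these surfaces satisfy one determinant inequality near each false equilibrium. Among conditions that confine each player's normals to a cone, the inequality is best possible. The result contains both existence theorems of Marx (1993) for scalar strategies. It implies that strategic complementarity is needed only near false equilibria when there are at most three players, or when each player responds to the sum of the others' strategies. For general four-player games this last conclusion is false.

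## 1. Introduction.

When payoffs are not quasi-concave, best responses can jump, and reaction curves can pass through one another's gaps without meeting. The classical existence theorems (Debreu (1952), Fan (1952), Glicksberg (1952)) exclude gaps. The lattice approach (Tarski (1955), Topkis (1979), Vives (1990), Milgrom and Roberts (1990)) permits them but requires monotone best responses. Its extensions, such as Prokopovych and Yannelis (2017) and Che, Kim and Kojima (2026), weaken the continuity and order assumptions while retaining a global form of monotonicity.

Marx (1993) expresses monotonicity through the derivative of the best-response multifunction. Her condition is infinitesimal, but it is imposed at every point. With more than two players she also assumes that the largest best response is Lipschitz, so that it cannot jump at all. For two players, Amir and De Castro (2017) allow one reaction curve to be any function without downward jumps, provided that the other is continuous and nondecreasing. These two papers are the closest to this one.

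Another line of work restricts the directions in which a map points near a non-fixed point (Nishimura and Friedman (1981), Herings et al. (2008); see also McLennan, Monteiro and Tourky (2011)). A related assumption is that convexifying the map creates no new fixed points (Figueroa, López Pouso and Rodríguez López (2017)).

In this paper I allow such new fixed points and ask how the reaction surfaces cross at them. Strategies are scalar, strategy sets are compact, and best responses have closed graphs. I call a crossing of the filled-in surfaces a false equilibrium if it is not a Nash equilibrium. The results are as follows.

* With any number of players, an equilibrium exists if the determinant of the normals to the surfaces is nonpositive near each false equilibrium (Theorem 4.1). Nothing further is assumed elsewhere. The surfaces need not be Lipschitz or differentiable, and their crossings need not be isolated.
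* Every admissible matrix of normals with positive determinant occurs at the only crossing of some smooth game with no pure-strategy equilibrium (Theorem 4.2).
* Monotonicity near the false equilibria suffices with two or three players (Theorem 4.4), but not with four (Example 4.1). It suffices with any number of players if each responds to the sum of the others' strategies (Theorems 4.6 and 4.7).

For interval strategy sets and continuous payoffs, Theorem 4.1 contains the classical theorem, both theorems of Marx, and the theorem of Amir and De Castro. It contains the lattice theorem for up to three players. It does not contain the lattice theorem for four players, and Example 4.1 shows that no test applied separately near each false equilibrium could.

The main tool, the degree of a map, is familiar in finite games (Gül, Pearce and Stacchetti (1993)). Theorem 4.2 is analogous to the result that an isolated equilibrium of index $+1$ can be made unique (von Schemde and von Stengel (2008), Govindan, Laraki and Pahl (2021)). Theorem 4.3 reads a determinant as a sum over families of disjoint feedback cycles, a device used for gene networks by Soulé (2003). Snoussi and Thomas (1993) associate such families with steady states lying on thresholds.

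Section 2 states the earlier existence results. Section 3 defines the orientation of a crossing, and Section 4 gives the existence theorems. Section 5 translates the hypotheses into conditions on smooth payoffs, and Section 6 treats strategy sets that are boxes. Proofs are in the Appendix.

## 2. Results of the Convex and Lattice Approaches.

Let $\Gamma=(S_i,f_i)_{i=1}^n$ be a game with $n\ge2$, and let $S=\prod_i S_i$. As in Marx (1993), player $i$ *minimizes* $f_i(t,y)$ over $y\in S_i$, given the others' strategies $t\in S_{-i}$. I identify a profile $x$ with $(x_{-i},x_i)$ and write $e_j$ for the $j$th unit vector.

The *contingent cone* $K_C(z)$ of a closed set $C$ at $z\in C$ consists of the limits of vectors $v^k$ such that $z+s_kv^k\in C$ for some $s_k\downarrow0$. The *proto-derivative* of a multifunction at a point of its graph, when it exists, is the multifunction whose graph is this cone. Marx calls a multifunction *monotone* if every nonempty value of a proto-derivative in a nonzero nonnegative direction contains a nonnegative element.

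**2.1 Theorem (earlier results):** Let each $S_i$ be a compact interval of $\mathbf R$, and let each $f_i$ be continuous. Put $m_i(t)=\arg\min_{y\in S_i}f_i(t,y)$ and $M_i(t)=\max m_i(t)$. Each of the following implies that a pure-strategy Nash equilibrium exists.

(A1) Each $f_i(t,\cdot)$ is quasi-convex (Debreu, Fan, Glicksberg).

(A2) Each $M_i$ is nondecreasing (Tarski).

(A3) There are two players. One has a continuous nondecreasing best-response selection. The other has a selection $b$ with $\limsup_{s\uparrow t}b(s)\le b(t)\le\liminf_{s\downarrow t}b(s)$ for all $t$ (Amir and De Castro).

(A4) There are two players, and each $m_i$ is monotone. For $t<\max S_{-i}$, the proto-derivative of $m_i$ at $(t,M_i(t))$ exists and is nonempty in direction $1$ (Marx, Theorem 4.2).

(A5) Each $m_i$ is proto-differentiable and monotone, and each $M_i$ is Lipschitz (Marx, Theorem 4.5).

These results rest on two different mechanisms. Under (A1) and (A5) there are no gaps to cross. Under (A2)–(A4) there may be gaps, and equilibria exist in spite of them.

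A simple picture motivates a common treatment. If two smooth reaction curves meet transversally at interior points, the signs of

$$\det\begin{pmatrix}1&-M_1'\\-M_2'&1\end{pmatrix}=1-M_1'M_2'$$

at their intersections add up to one. An upward jump of $M_1$ resembles a slope of $+\infty$. If $M_2'>0$ at such a jump, the crossing counts negatively, so the positive count must come from another crossing. The next section gives a rigorous version of this count that requires neither smoothness nor transversality.

## 3. Orientation Defined in terms of Nonsmooth Analysis.

In Sections 3–5 the game is equipped with multifunctions $m_i$ such that, for each $i$:

(D1) $S_i$ is a nonempty compact subset of $\mathbf R$;

(D2) $m_i:\mathbf R^{n-1}\rightrightarrows S_i$ has nonempty values and closed graph, and $m_i(t)\subseteq\arg\min_{y\in S_i}f_i(t,y)$ for $t\in S_{-i}$.

If $f_i$ is continuous, then (D2) holds for the *standard* multifunction, which assigns to $t$ all best responses to the points of $S_{-i}$ nearest to $t$. I use this choice unless another is specified. Put

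$$M_i(t)=\max m_i(t),\qquad H_i=\{x\in\mathbf R^n\mid x_i\le M_i(x_{-i})\}.$$

The boundary $\partial H_i$ is player $i$'s reaction surface with its jumps filled in.

**Definition:** A *crossing* is a point of $\partial H_1\cap\dots\cap\partial H_n$. A *false equilibrium* is a crossing that is not a pure-strategy Nash equilibrium. The set of *jumping players* at a crossing $x$ is $J(x)=\{i\mid x_i\notin m_i(x_{-i})\}$.

By (D2), $J(x)$ is nonempty at every false equilibrium.

**Definition:** A vector $\nu$ is a (proximal) *normal* to a closed set $H$ at $z\in H$ if, for some $\tau>0$, $z$ is a point of $H$ nearest to $z+\tau\nu$.

Equivalently,

$$\nu\cdot(z'-z)\le |z'-z|^2/(2\tau)\quad\text{for all }z'\in H.\tag{1}$$

Hence $\nu\cdot v\le0$ for every $v\in K_H(z)$. Also, if $\nu\cdot v>0$, then $z+sv\notin H$ for all small $s>0$.

**3.1 Theorem:** Assume (D1) and (D2). Then each $H_i$ is closed, and:

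(a) every crossing $x$ satisfies $\min m_i(x_{-i})\le x_i\le M_i(x_{-i})$;

(b) every normal $\nu$ to $H_i$ has $\nu_i\ge0$;

(c) if $i\in J(x)$, every normal $\nu$ to $H_i$ at a point sufficiently near $x$ has $\nu_i=0$.

**Definition:** Let $H_1,\dots,H_n$ be closed subsets of $\mathbf R^n$. A *normal matrix on* $U\subseteq\mathbf R^n$ is an $n\times n$ matrix whose $i$th row is a normal to $H_i$ at some point of $H_i\cap U$. The point may differ from row to row. A point $x\in\bigcap_i\partial H_i$ is *positive* if on every neighborhood of $x$ there is a normal matrix with strictly positive determinant.

The next theorem adds an orientation to the conclusion of the Poincaré–Miranda theorem (Miranda (1940)). It applies to closed sets with no further regularity.

**3.2 Theorem:** Let $H_1,\dots,H_n$ be closed subsets of $\mathbf R^n$ such that, for some $L>0$,

$$\{x\mid x_i\le-L\}\subseteq H_i\subseteq\{x\mid x_i\le L\}\quad\text{for all }i.$$

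Then $\bigcap_i\partial H_i$ contains a positive point.

The signs of the normals describe how players respond to each other near a point.

**Definition:** The *local graph* $G(x)$ has the players as its vertices. For $j\ne i$, it has a *positive arc* $j\to i$ if $H_i$ has normals with $\nu_j<0$ at points arbitrarily near $x$. It has a *negative arc* $j\to i$ if the same holds with $\nu_j>0$. Both arcs may be present. The game is *locally monotone at* $x$ if $G(x)$ has no negative arc.

Local monotonicity follows from ordinary monotonicity near $x$, and also from a local version of Marx's condition.

**3.3 Theorem:** Assume (D1) and (D2). Either of the following implies that $G(x)$ has no negative arc $j\to i$:

(a) $M_i$ is nondecreasing in the strategy of player $j$ on a neighborhood of $x_{-i}$;

(b) for each $t$ near $x_{-i}$, there is $\xi\ge0$ with $e_j+\xi e_i\in K_{\operatorname{gph}m_i}(t,M_i(t))$.

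**Example 3.1.**

Let $S_1=S_2=[-2,2]$, and let

$$f_1(t,y)=-y^2-yt(1-t^2),\qquad f_2(t,y)=(y-\tfrac12\sin t)^2.$$

Player 1 always chooses $\pm2$, with an upward jump at $0$ and downward jumps at $\pm1$. Player 2's response is not monotone. None of (A1)–(A5) holds.

The only false equilibrium is the origin. Near it, a normal matrix has rows $(0,-\alpha)$ and $\beta(-\frac12\cos t,\,1)$, with $\alpha,\beta\ge0$ and $t$ near $0$. Its determinant is nonpositive, so the origin is not positive. The other crossings, $\pm(2,\frac12\sin2)$, are equilibria. If $\sin$ is replaced by $-\sin$, the origin becomes positive and no equilibrium remains.

## 4. Existence of Pure-Strategy Nash Equilibria.

The game $\Gamma$ is *well oriented* if it satisfies (D1), (D2), and:

(D3) each false equilibrium has a neighborhood on which every normal matrix has nonpositive determinant.

**4.1 Existence Theorem for Well-Oriented Games:** A well-oriented game has a pure-strategy Nash equilibrium.

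By Theorem 3.1, a normal matrix near a false equilibrium has a nonnegative diagonal with at least one zero entry. Call any matrix with such a diagonal *admissible*. Condition (D3) cannot be relaxed to allow even one admissible matrix with positive determinant.

**4.2 Theorem:** Let $A$ be an admissible $n\times n$ matrix with rows $A_i$ and $\det A>0$. There is a game with compact interval strategy sets and $C^\infty$ payoffs such that:

(a) the origin is the only crossing, and $J(0)=\{i\mid A_{ii}=0\}$;

(b) near the origin, $H_i$ coincides with the half-space $\{x\mid A_i\cdot x\le0\}$;

(c) there is no pure-strategy Nash equilibrium.

The two theorems together give a characterization. Fix cones $C_1,\dots,C_n$, each containing $0$, such that every matrix with $i$th row in $C_i$ is admissible. Consider the games satisfying (D1) and (D2) in which, near each false equilibrium, the normals to $H_i$ lie in $C_i$. All these games have pure-strategy equilibria *if and only if* $\det\le0$ on $C_1\times\dots\times C_n$.

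Often only the signs of the players' responses are known. The sign of a directed cycle is the product of the signs of its arcs.

**Definition:** Let $J$ be a set of vertices in a signed directed graph without loops. An *even cover* of $J$ is a family of vertex-disjoint directed cycles that together pass through all of $J$ and that includes an even number (possibly zero) of positive cycles.

**4.3 Theorem:** Assume (D1) and (D2). If at each false equilibrium $x$ the set $J(x)$ has no even cover in $G(x)$, then $\Gamma$ is well oriented.

Conversely, suppose a nonempty set $J$ has an even cover in a signed directed graph $G$ without loops. Then there is a game with compact interval strategy sets, $C^\infty$ payoffs, and no pure-strategy equilibrium, whose only crossing $x$ satisfies $J(x)=J$ and $G(x)\subseteq G$.

Two disjoint cycles require four players. With fewer players, an even cover of a nonempty set is therefore a single negative cycle. This gives the following theorem.

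**4.4 Existence Theorem for Two- and Three-Player Games:** Let $n\le3$, and assume (D1) and (D2). Suppose that at each false equilibrium $x$, no negative cycle of $G(x)$ passes through all the jumping players. Then $\Gamma$ is well oriented and has a pure-strategy Nash equilibrium. In particular, it is enough that $\Gamma$ be locally monotone at its false equilibria.

For two players, Marx's derivative conditions are thus needed only near false equilibria. For three players, the same local conditions, in the form of Theorem 3.3(b), replace her assumptions of global monotonicity, proto-differentiability, and Lipschitz continuity. The next theorem records the relation to Section 2.

**4.5 Theorem:** In the setting of Theorem 2.1, each of (A1), (A3), (A4), and (A5) implies that $\Gamma$ is well oriented for a suitable choice of the $m_i$. So does (A2) when $n\le3$.

The restriction to three players in Theorem 4.4 is necessary.

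**Example 4.1.**

Let $n=4$ and $S_i=[-1,1]$. Write $[u]$ for the point of $[-1,1]$ nearest to $u$, and put

$$\ell=4x_2+x_4,\qquad w(y)=\max\{\tfrac14-|y|,0\},\qquad \psi(y)=\operatorname{sign}(y)\max\{|y|-\tfrac12,0\}.$$

Define

$$m_1=\{[\ell+\sigma w(x_4)-12\psi(x_4)]\;\mid\;\sigma\in\{-1,1\},\ \sigma\ell\ge0\},$$

$$m_2=\{x_1\},\qquad m_3=\{[2x_2+2x_4]\},\qquad m_4=\{x_3\}.$$

These multifunctions have closed graphs. They are the best responses for the continuous payoffs $f_i(x)=\operatorname{dist}(x,\operatorname{gph}m_i)$.

On the region $|x_4|>\frac14$, all best responses are single-valued and continuous. On the region $|x_4|<\frac12$, all the $M_i$ are nondecreasing, because $\psi=0$, both $\ell\pm w(x_4)$ are nondecreasing, and $w\ge0$. These two open regions cover $S$.

An equilibrium would have $x_1=x_2=s$ and $x_3=x_4=y$, with $y=[2s+2y]$.

* If $y=1$, then $s\ge-\frac12$. But player 1's response is $[4s-5]=-1$. The case $y=-1$ is symmetric.
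* If $|y|<1$, then $y=-2s$ and $\ell=2s$. Player 1's response is at least $2s$ when $s>0$, at most $2s$ when $s<0$, and $\pm\frac14$ when $s=0$. It never equals $s$.

So there is no equilibrium. By the same calculation and Theorem 3.1(a), the only crossing is the origin, where the game is locally monotone.

Deleting the term $12\psi$ gives a game that satisfies (A2) and has the same best responses near the origin. Hence no sufficient condition that examines best responses separately near each false equilibrium can include all four-player games satisfying (A2).

I now turn to a class of economic games in which local monotonicity suffices for any number of players.

**4.6 Existence Theorem for Aggregative Games:** Assume (D1) and (D2). Let $W$ be a symmetric matrix with zero diagonal and at most one positive eigenvalue, counted with multiplicity. Suppose each false equilibrium has a neighborhood on which $M_i(z_{-i})=\varphi_i((Wz)_i)$ for all $i$, with the $\varphi_i$ nondecreasing. Then $\Gamma$ is well oriented and has a pure-strategy Nash equilibrium.

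The leading case is $(Wz)_i=\sum_{j\ne i}z_j$. Here the eigenvalues are $n-1$, once, and $-1$. The hypothesis can then be placed directly on payoffs. Recall that $h(q,y)$ has *decreasing differences* if $h(q,y')-h(q,y)$ is nonincreasing in $q$ whenever $y'\ge y$.

**4.7 Theorem:** Let $S_i=[0,1]$ and $f_i(x)=h_i(\sum_{j\ne i}x_j,\,x_i)$, where $h_i$ is continuous on $\mathbf R\times[0,1]$. Suppose that whenever some $h_i(q,\cdot)$ is not quasi-convex, there is an open interval $T\supseteq[q-1,q+1]$ such that every $h_j$ has decreasing differences on $T\times[0,1]$. Then $\Gamma$ has a pure-strategy Nash equilibrium.

For instance, let the players be heterogeneous users of a network. Over several ranges of total use, choices may be complementary and subject to increasing returns. Between these ranges there may be congestion, or any other interaction, provided individual problems are quasi-convex there. An exact equilibrium exists if complementarity extends beyond each nonconvex range by more than one user's capacity. For approximate equilibria of large nonconvex aggregative games without such a condition, see Liu, Oudjane and Wan (2020).

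## 5. Smooth Payoff Functions.

In this section the $S_i$ are compact intervals, each $f_i$ is $C^2$ on a neighborhood of $S$, and the $m_i$ are standard. The hypotheses of Section 4 can then be checked from derivatives of $f_i$, with the opponents' strategies held at the crossing itself. Write $\partial_j$ for the partial derivative with respect to player $j$'s strategy.

**Definition:** Let $x$ be a crossing, and let $y,y'\in m_i(x_{-i})$ satisfy $y\le x_i\le y'$. If $y=y'$, put $r(y,y')=\nabla\partial_if_i(x)$. If $y<y'$, let $r(y,y')$ have $i$th component $0$ and, for $j\ne i$, $j$th component

$$\frac{\partial_jf_i(x_{-i},y')-\partial_jf_i(x_{-i},y)}{y'-y}.$$

Let $R_i(x)$ be the set of all these vectors.

By Theorem 3.1(a), $R_i(x)$ is nonempty. A player with a unique best response contributes the usual row of second derivatives. A player who jumps between two best responses contributes the cross-partials averaged over the jump.

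**5.1 Theorem:** Under the assumptions of this section, let $x$ be a crossing.

(a) If $j\ne i$ and $r_j<0$ for all $r\in R_i(x)$, then $G(x)$ has no negative arc $j\to i$.

(b) If $x\in\operatorname{int}S$ and $\det<0$ on $R_1(x)\times\dots\times R_n(x)$, then $x$ is not positive.

Consequently, if every false equilibrium satisfies the hypotheses of (b), a pure-strategy Nash equilibrium exists.

## 6. Multidimensional Strategy Sets.

Now let each $S_i$ be a compact box in $\mathbf R^{k_i}$, and let each $f_i$ be continuous. For $0\le l\le k_i$, define

$$F_{il}(t,y_1,\dots,y_l)=\min_{y_{l+1},\dots,y_{k_i}}f_i(t,y).$$

In the *agent game*, agent $(i,l)$, for $1\le l\le k_i$, chooses the $l$th coordinate of player $i$'s strategy to minimize $F_{il}$. This game has interval strategy sets and continuous payoffs, so Sections 3 and 4 apply to it.

**6.1 Theorem:** The game $\Gamma$ and its agent game have the same pure-strategy Nash equilibria. Hence $\Gamma$ has one if its agent game is well oriented. This is so, in particular, when each $f_i(t,\cdot)$ is quasi-convex.

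## Appendix

**Proof of Theorem 3.1**

Since $m_i$ has closed graph and values in a compact set, $M_i$ is upper semicontinuous. Thus $H_i$ is closed.

(a) A crossing $x$ lies in $H_i$, so $x_i\le M_i(x_{-i})$. There are also points $z^k\to x$ with $M_i(z^k_{-i})<z^k_i$. Any cluster point of $M_i(z^k_{-i})$ belongs to $m_i(x_{-i})$ and is at most $x_i$.

(b) We have $-e_i\in K_{H_i}(z)$ for every $z\in H_i$.

(c) Some neighborhood $U$ of $x$ is disjoint from $\operatorname{gph}m_i$. If $z\in H_i\cap U$, then $z_i<M_i(z_{-i})$, so $e_i\in K_{H_i}(z)$ as well. ‖

**Proof of Theorem 3.2**

The following lemma is a case of the invariance theorem of Bony (1969) and Brezis (1970). I include its short proof.

**A.1 Lemma:** Let $H$ be closed and $U$ open. Suppose $\nu\cdot v\le0$ for every normal $\nu$ to $H$ at a point of $H\cap U$. If $z\in H$ and $z+sv\in U$ for all $s\in[0,\bar s]$, then $z+\bar sv\in H$.

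**Proof of Lemma A.1:** Put $d(s)=\operatorname{dist}(z+sv,H)$. Let $s_0$ be the largest number in $[0,\bar s]$ such that $d=0$ on $[0,s_0]$, and suppose $s_0<\bar s$.

A point $p\in H$ nearest to $z+sv$ lies within $2|s-s_0||v|$ of $z+s_0v$. So there is $s_1\in(s_0,\bar s]$ such that $p\in U$ whenever $s\in[s_0,s_1]$. For such $s$, the vector $\nu=z+sv-p$ is a normal at $p$. For $h>0$ this gives

$$d(s+h)^2\le|\nu+hv|^2\le d(s)^2+h^2|v|^2.$$

Divide $[s_0,s]$ into $k$ equal parts and add these inequalities. We obtain $d(s)^2\le(s-s_0)^2|v|^2/k$ for every $k$. Hence $d=0$ on $[s_0,s_1]$, contrary to the choice of $s_0$.

*Step 1: smoothing.* For $0<\epsilon<1$, let $\rho_\epsilon$ be a smooth probability density supported in the closed ball $B(0,\epsilon)$. Define a smooth map $g^\epsilon:\mathbf R^n\to[0,1]^n$ by

$$g_i^\epsilon(x)=\int\rho_\epsilon(u)\,\mathbf 1[x-u\notin H_i]\,du.$$

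Let $Q=[-L-2,L+2]^n$. The function $g_i^\epsilon$ equals $0$ on the face $x_i=-L-2$ and $1$ on the opposite face. The same is true of the $i$th component of the affine map with components $(x_i+L+2)/(2L+4)$. The linear homotopy between the two maps therefore takes no value in $(0,1)^n$ on $\partial Q$. By homotopy invariance, $g^\epsilon$ has degree one on $Q$ at every $c\in(0,1)^n$.

By Sard's theorem we may choose $c$ to be a regular value. The degree is then the sum of the signs of $\det Dg^\epsilon$ over the preimages of $c$ in $Q$ (see Deimling (1985), Chapter 1). Thus there is $x^\epsilon\in Q$ with

$$g^\epsilon(x^\epsilon)\in(0,1)^n,\qquad\det Dg^\epsilon(x^\epsilon)>0.\tag{2}$$

The ball $B(x^\epsilon,\epsilon)$ meets both $H_i$ and its complement, so it meets $\partial H_i$. Along some sequence $\epsilon\downarrow0$, the points $x^\epsilon$ converge to a point $x$. Then $x\in\bigcap_i\partial H_i$.

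*Step 2: the gradients are generated by normals.* Let $U$ be an open neighborhood of $x$. Fix $\epsilon$ in the sequence so that $B(x^\epsilon,\epsilon)\subseteq U$. Let $C_i$ be the closed convex cone generated by the normals to $H_i$ at points of $H_i\cap U$, and let $v$ belong to the polar of $C_i$.

For small $s>0$ we have $B(x^\epsilon,\epsilon)+[0,s]v\subseteq U$. By Lemma A.1, if $|u|\le\epsilon$ and $x^\epsilon-u\in H_i$, then $x^\epsilon+sv-u\in H_i$. Therefore $g_i^\epsilon(x^\epsilon+sv)\le g_i^\epsilon(x^\epsilon)$, and so $\nabla g_i^\epsilon(x^\epsilon)\cdot v\le0$. A closed convex cone equals its bipolar, so $\nabla g_i^\epsilon(x^\epsilon)\in C_i$.

*Step 3: conclusion.* Suppose every normal matrix on $U$ had nonpositive determinant. The determinant is continuous and is linear in each row, so it would be nonpositive on $C_1\times\dots\times C_n$. By Step 2 this contradicts (2). Since $U$ was arbitrary, $x$ is positive. ‖

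**Proof of Theorem 3.3**

It suffices to show that $e_j\in K_{H_i}(z)$ for all $z\in H_i$ near $x$. Under (a) this is immediate.

Under (b), put $p=(z_{-i},M_i(z_{-i}))$. Choose $s_k\downarrow0$ and $v^k\to e_j+\xi e_i$ with $p+s_kv^k\in\operatorname{gph}m_i\subseteq H_i$. The point $z+s_k(v^k-\xi e_i)$ is obtained from $p+s_kv^k$ by weakly lowering the $i$th coordinate, so it lies in $H_i$. Since $v^k-\xi e_i\to e_j$, the result follows. ‖

**Proof of Theorem 4.1**

Choose $L>0$ with $S_i\subseteq[-L,L]$ for all $i$. The sets $H_i$ satisfy the hypotheses of Theorem 3.2, so there is a positive crossing. By (D3) it is not a false equilibrium. Hence it is a pure-strategy Nash equilibrium. ‖

**Proof of Theorem 4.2**

**A.2 Lemma:** For $n\ge2$, the open set $\mathcal P$ of $n\times n$ matrices with positive determinant and positive diagonal is connected.

**Proof of Lemma A.2:** Let $B$ denote the first $n-1$ rows of a matrix and $a$ its last row. The determinant is $c(B)\cdot a$, where the cofactor vector $c(B)$ satisfies $Bc(B)=0$.

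Project $\mathcal P$ into the open convex set $\Omega=\{B\mid B_{ii}>0\text{ for all }i<n\}$. The fiber over $B$ is the convex set $\{a\mid a_n>0,\ c(B)\cdot a>0\}$. It is empty only if $c(B)$ is a nonpositive multiple of $e_n$.

For $n=2$ this never happens, because $c_2(B)=B_{11}>0$. For $n\ge3$ it requires that $B$ have rank at most $n-2$ or have last column zero. Such matrices form a closed set $\Sigma$ that is a finite union of submanifolds of codimension at least two. Indeed, the matrices of rank $r$ have codimension $(n-1-r)(n-r)$, and those with last column zero have codimension $n-1$. Hence $\Omega\setminus\Sigma$ is connected and dense in $\Omega$. The image of $\mathcal P$ lies between $\Omega\setminus\Sigma$ and $\Omega$, so it is connected.

In both cases the projection is an open map with connected image and connected fibers. Its domain $\mathcal P$ is therefore connected.

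*Step 1.* I construct $L>2$ and a continuous map $g:\mathbf R^n\to\mathbf R^n$ such that:

(i) $g(x)=Ax$ for $|x|\le1$, and $g(x)=x$ for $|x|\ge L$;

(ii) $g$ vanishes only at the origin;

(iii) $g_i$ is nondecreasing in $x_i$, for each $i$.

Choose $\delta>0$ with $\det(A+sI)>0$ for all $s\in[0,\delta]$. Let $\eta$ be continuous and nondecreasing, with $\eta=0$ on $[0,1]$ and $\eta(2)=1$. For $|x|\le2$, put

$$g(x)=\big(A+\delta\eta(|x|)I\big)x.$$

On this ball (iii) holds, because $A_{ii}\ge0$ and $x_i\eta(|x|)$ is nondecreasing in $x_i$.

By Lemma A.2 there is a smooth path $P:[0,\infty)\to\mathcal P$ with $P(0)=A+\delta I$ and $P(s)=I$ for $s\ge1$. For $|x|\ge2$, put

$$g(x)=P\big(\kappa\log(|x|/2)\big)\,x,$$

where $\kappa>0$. On this region,

$$\partial_ig_i=P_{ii}+\kappa\,\frac{(P'x)_i\,x_i}{|x|^2}\ \ge\ \min_sP_{ii}(s)-\kappa\max_s\|P'(s)\|.$$

Fix $\kappa$ so small that the right side is positive for every $i$. The two formulas for $g$ agree on $|x|=2$, so (iii) holds everywhere. Property (i) holds with $L=2e^{1/\kappa}$. Property (ii) holds because every matrix used is invertible.

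*Step 2.* Let $S_i=[-L,L]$. By (i) and (iii), the set $Z_i(t)=\{y\mid g_i(t,y)=0\}$ is a nonempty compact interval contained in $S_i$. Define closed sets

$$E_i=\begin{cases}\{x\mid g_i(x)=0\},&A_{ii}>0,\\ \{x\mid g_i(x)=0,\ |x|\ge1\},&A_{ii}=0.\end{cases}$$

Suppose $A_{ii}=0$ and $g_i(t,y)=0$ at a point of the open unit ball. Then $g_i(t,\cdot)$ vanishes near $y$, so $y$ is not an endpoint of $Z_i(t)$. Thus, in both cases, the section of $E_i$ at $t$ contains the endpoints of $Z_i(t)$.

Every closed subset of $\mathbf R^n$ is the zero set of a nonnegative $C^\infty$ function (Whitney's theorem). Let $f_i$ be such a function for $E_i$. For $t\in S_{-i}$, the set $m_i(t)$ is then the section of $E_i$ at $t$, and its convex hull is $Z_i(t)$. It follows that $H_i\cap S=\{x\in S\mid g_i(x)\le0\}$, which gives (b).

The rows of $A$ are nonzero, so the origin is a crossing. By Theorem 3.1(a), every crossing is a zero of $g$. So is every equilibrium. By (ii), the origin is the only candidate for either. Finally, $0\in E_i$ if and only if $A_{ii}>0$. This gives (a), and it gives (c) because some $A_{ii}$ is zero. ‖

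**Proof of Theorem 4.3**

Suppose $x$ is a positive false equilibrium. Choose a neighborhood $U$ of $x$ so small that every normal matrix $A$ on $U$ has two properties. First, $A_{ii}=0$ for $i\in J(x)$. Second, each nonzero off-diagonal entry $A_{ij}$ corresponds to an arc $j\to i$ of $G(x)$ with sign $-\operatorname{sign}A_{ij}$.

Take such a matrix with $\det A>0$. Some permutation $\pi$ satisfies

$$\operatorname{sgn}(\pi)\prod_iA_{i\pi(i)}>0.$$

A fixed point $i$ of $\pi$ contributes a factor $A_{ii}>0$, so $i\notin J(x)$. The remaining cycles of $\pi$ give disjoint cycles of $G(x)$, through the arcs $\pi(i)\to i$, and these cover $J(x)$. A cycle of length $l$ and sign $\sigma$ contributes the sign $(-1)^{l-1}(-1)^l\sigma=-\sigma$ to the displayed expression. The number of positive cycles is therefore even. So $J(x)$ has an even cover, which proves the first assertion.

For the converse, take an even cover of $J$. Put $A_{ij}=-\sigma$ for each arc $j\to i$ of sign $\sigma$ in the cover. Put $A_{ii}=1$ if $i$ is not on the cover, and $A_{ii}=\epsilon$ if $i$ is on the cover but not in $J$. Let all other entries be zero. At $\epsilon=0$ the calculation above gives $\det A=1$. Apply Theorem 4.2 with a small $\epsilon>0$. ‖

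**Proof of Theorem 4.5**

Except under (A3), use the standard multifunctions. These are the best-response multifunctions composed with the projection onto $S_{-i}$.

Under (A1), each $m_i(t)$ is an interval. By Theorem 3.1(a) there are no false equilibria.

Under (A5), each $M_i$ is continuous, so $\partial H_i$ is its graph. Again there are no false equilibria.

Under (A2) with $n\le3$, apply Theorems 3.3(a) and 4.4.

Under (A4), the condition in Theorem 3.3(b) holds by hypothesis for $\min S_{-i}\le t<\max S_{-i}$. At any other $t$, the function $M_i$ is constant on some interval $[t,t+\delta)$, so the condition holds with $\xi=0$. Apply Theorem 4.4.

Under (A3), let $b_1$ be the continuous selection and $b_2$ the other, each extended to $\mathbf R$ by its endpoint values. Let $m_1=\{b_1\}$, and let $\operatorname{gph}m_2$ be the closure of $\operatorname{gph}b_2$. Continuity of payoffs gives (D2). At a false equilibrium $x$ we have $J(x)=\{2\}$, and by Theorem 3.3(a) there is no negative arc $2\to1$.

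Choose open intervals $T\ni x_1$ and $V\ni x_2$ such that $T\times V$ misses $\operatorname{gph}m_2$. Put $T^+=\{t\in T\mid b_2(t)>x_2\}$. By (A3), the points just to the right of a point of $T^+$ are in $T^+$. Likewise, the points just to the left of a point of $T\setminus T^+$ are not in $T^+$.

If $t\in T^+$ and some larger point of $T$ were outside $T^+$, the infimum of those larger points would violate one of these two properties. Hence $T^+$ is an upper interval of $T$. Since

$$H_2\cap(T\times V)=(\overline{T^+}\cap T)\times V,$$

the vector $e_1$ is in the contingent cone to $H_2$ at each point of this set. So there is no negative arc $1\to2$, and Theorem 4.4 applies. ‖

**Proof of Theorem 4.6**

Let $x$ be a false equilibrium, and pick $k\in J(x)$. Let $U$ be an open neighborhood of $x$ on which both the hypothesis and Theorem 3.1(c) apply.

If $z\in H_i\cap U$, $v_i\le0$, and $(Wv)_i\ge0$, then $z+sv\in H_i$ for small $s>0$. So every normal at $z$ has nonpositive inner product with every such $v$. By Farkas' lemma the normal equals $\alpha_ie_i-\beta_iW_i$, where $\alpha_i,\beta_i\ge0$ and $W_i$ is the $i$th row of $W$. Thus every normal matrix on $U$ has the form

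$$\operatorname{diag}(\alpha)-\operatorname{diag}(\beta)W.$$

Since $W_{kk}=0$, Theorem 3.1(c) gives $\alpha_k=0$.

I show that every matrix of this form has nonpositive determinant. By continuity we may assume that all $\beta_i>0$. The determinant then has the sign of $\det(D-W)$, where $D=\operatorname{diag}(\alpha_i/\beta_i)$.

The matrix $W$ is negative semidefinite on some hyperplane, and $D-W$ is positive semidefinite there. Hence the symmetric matrix $D-W$ has at least $n-1$ nonnegative eigenvalues. If its determinant were positive, it would be positive definite. This is impossible, because its $k$th diagonal entry is zero. So (D3) holds, and Theorem 4.1 applies. ‖

**Proof of Theorem 4.7**

For all $t\in\mathbf R^{n-1}$, let $m_i(t)=\arg\min_{y\in[0,1]}h_i(\sum_jt_j,y)$. Then (D1) and (D2) hold.

Let $x$ be a false equilibrium, let $i\in J(x)$, and put $q=\sum_{j\ne i}x_j$. By Theorem 3.1(a), $x\in[0,1]^n$ and $m_i(x_{-i})$ is not an interval. So $h_i(q,\cdot)$ is not quasi-convex. Let $T$ be the interval given by the hypothesis.

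The sum faced by player $j$ at $x$ is $q+x_i-x_j$, which lies in $T$. Under decreasing differences the largest minimizer is nondecreasing in the parameter (Topkis (1978)), so this is true of each $h_j$ on $T$. Theorem 4.6 now applies. ‖

**Proof of Theorem 5.1**

**A.3 Lemma:** Let $z^k\to x$ and $v^k\to v$, and let $s_k>0$ with $s_k\to0$. Suppose that $z^k\in H_i$ and $z^k+s_kv^k\notin H_i$, and that $z^k_{-i}$ and $z^k_{-i}+s_kv^k_{-i}$ lie in $S_{-i}$. Suppose also that either $x_i\in\operatorname{int}S_i$ or $v_i^k=0$ for all $k$. Then $r\cdot v\ge0$ for some $r\in R_i(x)$.

**Proof of Lemma A.3:** Put

$$y_k'=M_i(z^k_{-i})\ge z_i^k,\qquad y_k=M_i(z^k_{-i}+s_kv^k_{-i})<z_i^k+s_kv_i^k.$$

Along a subsequence, $y_k\to y$ and $y_k'\to y'$, where $y,y'\in m_i(x_{-i})$ and $y\le x_i\le y'$. Let $a_k=0$ if $y<y'$, and let $a_k=v_i^k$ if $y=y'$. Define

$$u^k=(v^k_{-i},a_k),\qquad p^k=(z^k_{-i},\,y_k-s_ka_k),\qquad h_k=y_k'-y_k+s_ka_k.$$

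For large $k$ we have $h_k>0$, and the four points in the next display lie in $S$. At $p^k+h_ke_i$ player $i$ uses the best response $y_k'$, and at $p^k+s_ku^k$ she uses the best response $y_k$. Therefore

$$\big[f_i(p^k+h_ke_i+s_ku^k)-f_i(p^k+s_ku^k)\big]+\big[f_i(p^k)-f_i(p^k+h_ke_i)\big]\ge0.$$

Dividing by $h_ks_k$ gives

$$\int_0^1\!\!\int_0^1u^k\cdot\nabla\partial_if_i(p^k+\theta h_ke_i+\lambda s_ku^k)\,d\theta\,d\lambda\ge0.$$

In both cases the left side converges to $r(y,y')\cdot v$. This proves the lemma.

(a) Suppose there is a negative arc $j\to i$. By (1), there are $z^k\to x$ and positive $s_k\to0$ with $z^k\in H_i$ and $z^k+s_ke_j\notin H_i$.

Replace the opponents' coordinates of both points by their projections onto $S_{-i}$. This does not affect membership in $H_i$ or convergence to $x$. The new points differ by $s_k'e_j$ with $0\le s_k'\le s_k$. In fact $s_k'>0$, since only one of them is in $H_i$. Lemma A.3 with $v^k=e_j$ gives $r\in R_i(x)$ with $r_j\ge0$, a contradiction.

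(b) First, $R_i(x)$ is compact. The allowed pairs $(y,y')$ form a compact set. Continuity of $r$ on this set is in question only for the $i$th component, as pairs with $y<y'$ approach $(x_i,x_i)$. In that event $y$ and $y'$ are eventually interior minimizers. Rolle's theorem then gives $\partial_i^2f_i(x)=0$, so $r$ is continuous there too.

By multilinearity, $\det<0$ on $\prod_i\operatorname{conv}R_i(x)$. By compactness there is $\delta>0$ such that $\det<0$ on $\prod_iY_i$, where $Y_i=\operatorname{conv}R_i(x)+B(0,\delta)$. In particular $0\notin Y_i$, so $C_i=\{\lambda r\mid\lambda\ge0,\ r\in Y_i\}$ is a closed convex cone. Since $\det\le0$ on $\prod_iC_i$, it remains to show that the normals to $H_i$ near $x$ lie in $C_i$.

Suppose instead that there are normals $\nu^k\notin C_i$ at points $z^k\to x$. By separation there are unit vectors $v^k$ in the polar of $C_i$ with $\nu^k\cdot v^k>0$. For each $r\in R_i(x)$ we have $r+\delta v^k\in Y_i$, so $r\cdot v^k\le-\delta$. Pass to a subsequence with $v^k\to v$. Then $r\cdot v\le-\delta$ for all $r\in R_i(x)$.

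By (1) there are positive $s_k\to0$ with $z^k+s_kv^k\notin H_i$. Since $x\in\operatorname{int}S$, the hypotheses of Lemma A.3 hold for large $k$. The lemma gives $r\in R_i(x)$ with $r\cdot v\ge0$, a contradiction.

The last assertion of the theorem follows from Theorem 4.1. ‖

**Proof of Theorem 6.1**

Evaluated at any profile,

$$F_{i0}\le F_{i1}\le\dots\le F_{ik_i}=f_i.$$

Agent $(i,l)$ is optimizing exactly when $F_{il}=F_{i,l-1}$. Player $i$ is optimizing exactly when $f_i=F_{i0}$, that is, when all her agents are optimizing. So the equilibria coincide, and Theorem 4.1 gives the second assertion.

If $f_i(t,\cdot)$ is quasi-convex, the sublevel sets of $F_{il}(t,\cdot)$ are projections of convex sets and so are convex. The agent game then satisfies (A1), and Theorem 4.5 applies. ‖
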